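# Paired Sampling in KernelSHAP: A Short Proof via Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values are often estimated by regression on sampled coalitions, and evaluating each coalition together with its complement is a standard way to reduce the error. Covert and Lee justified this practice with a theorem that computes the resulting change in covariance and gives a condition under which the confidence ellipsoid shrinks. We prove their theorem in two short steps. One symmetry gives the covariance identity, and one least squares fit gives the inclusion of ellipsoids. The argument uses no limit theorem and inverts no covariance matrix. It therefore applies at every sample size, and it handles the fact that both covariance matrices are singular for every game.

## 1 INTRODUCTION

Many methods for explaining machine learning models rest on the Shapley value [10], whose exact calculation takes exponentially many evaluations of a cooperative game. KernelSHAP [7] avoids this cost by fitting a linear model to sampled coalitions. Covert and Lee [3] introduced an unbiased variant and proposed sampling coalitions in complementary pairs. Their Theorem 1 compares paired and independent sampling at equal cost.

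Their proof applies the central limit theorem to both estimators and expands the paired covariance entry by entry. It then invokes the result that matrix inversion reverses the positive semi-definite order, and compares the quadratic forms of the two inverses. These inverses do not exist, because the estimated Shapley values always have the same sum, so that route needs a further argument to be complete.

Later work examines other aspects of pairing, including asymptotics for the original KernelSHAP [8], the odd component of a game [4] and the exact mean squared error [6]. We know of no later proof of the theorem itself. Our contributions are:

1. Deriving the covariance identity in one line from the symmetry between a coalition and its complement
2. Obtaining the inclusion of ellipsoids from the fact that a regression explains at most all of the variance of its target
3. Showing that the conclusion holds for all sample sizes and all ranks, and identifying the exact condition for it

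The ingredients are classical, and Section 5 gives their origins. The complete proof is Appendix A.1.

## 2 THE SHAPLEY VALUE

We begin with the setting and notation of [3]. A *cooperative game* with $d\ge 2$ players is a function $v:\{0,1\}^d\to\mathbb R$. A vector $z$ encodes a coalition, and $\mathbf 1-z$ encodes its *complement*. Let $Z$ be a random coalition with distribution

$$
p(z)\propto \frac{1}{\binom dk\,k\,(d-k)},\qquad k=\mathbf 1^Tz\in\{1,\dots,d-1\},
$$

and $p(\mathbf 0)=p(\mathbf 1)=0$. The weights for $k$ and $d-k$ agree, so **$Z$ and $\mathbf 1-Z$ have the same distribution.** In particular, $\mathbb E[Z]=\frac12\mathbf 1$.

The vector $\beta^*$ of Shapley values minimizes $\mathbb E[(v(\mathbf 0)+Z^T\beta-v(Z))^2]$ subject to $\mathbf 1^T\beta=v(\mathbf 1)-v(\mathbf 0)$ [2, 7]. Put $b=\mathbb E[Z(v(Z)-v(\mathbf 0))]$ and $A=\mathbb E[ZZ^T]$. The matrix $A$ is positive definite because every singleton has positive probability. The minimizer is $\beta^*=Cb+c$, where

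$$
C=A^{-1}-\frac{A^{-1}\mathbf 1\mathbf 1^TA^{-1}}{\mathbf 1^TA^{-1}\mathbf 1},
\qquad
c=\frac{v(\mathbf 1)-v(\mathbf 0)}{\mathbf 1^TA^{-1}\mathbf 1}\,A^{-1}\mathbf 1 .
$$

These formulas serve only to define the estimators. The proof works for any fixed matrix $C$ and vector $c$.

## 3 LINEAR REGRESSION APPROXIMATIONS

Both estimators replace $b$ with an average over independent draws $z_i\sim p$. *Unbiased KernelSHAP* is

$$
\bar\beta_n=C\,\bar b_n+c,\qquad
\bar b_n=\frac1n\sum_{i=1}^n z_iv(z_i)-\frac{v(\mathbf 0)}2\mathbf 1, \tag{1}
$$

and its *paired* version is

$$
\check\beta_n=C\,\check b_n+c,\qquad
\check b_n=\frac1n\sum_{i=1}^n\frac{z_iv(z_i)+(\mathbf 1-z_i)v(\mathbf 1-z_i)}2-\frac{v(\mathbf 0)}2\mathbf 1. \tag{2}
$$

Each has mean $\beta^*$. A pair costs two evaluations of $v$, so the matrices to compare are

$$
\bar\Sigma=\operatorname{Cov}(\bar\beta_{2n})\qquad\text{and}\qquad\check\Sigma=\operatorname{Cov}(\check\beta_n).
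$$

Throughout, $\operatorname{Cov}(X,Y)=\mathbb E[(X-\mathbb EX)(Y-\mathbb EY)^T]$ and $\operatorname{Cov}(X)=\operatorname{Cov}(X,X)$.

## 4 ESTIMATOR PROPERTIES

This section defines the confidence ellipsoids, states the theorem and illustrates it on a small game.

### 4.1 Confidence Ellipsoids

The ellipsoid with covariance $\Sigma$ and threshold $q\ge0$ is

$$
E(\Sigma,q)=\{\beta^*+\Sigma y:\ y\in\mathbb R^d,\ y^T\Sigma y\le q\}. \tag{3}
$$

For invertible $\Sigma$, substituting $a=\beta^*+\Sigma y$ gives the usual inequality $(a-\beta^*)^T\Sigma^{-1}(a-\beta^*)\le q$. For singular $\Sigma$, it gives the usual ellipsoid inside $\beta^*+\operatorname{range}\Sigma$, the support of $\mathcal N(\beta^*,\Sigma)$. The singular case is the one that occurs here, since $\mathbf 1^TC=0$ implies $\bar\Sigma\mathbf 1=\check\Sigma\mathbf 1=0$.

The *Gaussian confidence ellipsoids* at level $\alpha\in(0,1)$ are

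$$
\bar E_{2n,\alpha}=E(\bar\Sigma,\bar q),\qquad \check E_{n,\alpha}=E(\check\Sigma,\check q).
$$

We allow either of two conventions:

- **Common threshold.** The thresholds $\bar q=\check q>0$ are one number determined by $d$ and $\alpha$, as in [3].
- **Rank-based thresholds.** Each threshold is the chi-squared quantile $\chi^2_k(\alpha)$, where $k$ is the rank of the corresponding covariance and $\chi_0^2(\alpha)=0$. For $k\ge1$, the ellipsoid then has Gaussian probability exactly $\alpha$.

### 4.2 Variance Reduction via Paired Sampling

The following is Theorem 1 of Covert and Lee [3], with the restriction to large $n$ removed (see Appendix A.1 for the proof).

**Theorem 1.** *For a game $v$, let*

$$
G_v=-\operatorname{Cov}\big(Zv(Z),\,(\mathbf 1-Z)v(\mathbf 1-Z)\big).
$$

*Then, for every $n\ge1$,*

$$
\operatorname{Cov}(\bar\beta_{2n})-\operatorname{Cov}(\check\beta_n)=\frac1{2n}\,CG_vC^T. \tag{4}
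$$

*If $G_v\succeq0$, or more generally if $CG_vC^T\succeq0$, then $\check E_{n,\alpha}\subseteq\bar E_{2n,\alpha}$ for every $\alpha\in(0,1)$.*

The idea behind the inclusion is that, under the hypothesis, $\bar\beta_{2n}$ has the same covariance as $\check\beta_n$ plus independent noise. By Eq. 3, each point of an ellipsoid is represented by a linear statistic of variance at most $q$. Regressing a statistic of $\check\beta_n$ on the noisy version yields a statistic that represents the same point and has no larger variance.

For a common threshold, the condition $CG_vC^T\succeq0$ is also necessary (Appendix A.2).

### 4.3 A Three-Player Example

Let $d=3$, and let $v$ equal $s$ on singletons and $t$ on two-player coalitions. Here $Z$ is uniform on six coalitions, $A=\frac13I+\frac16\mathbf 1\mathbf 1^T$, and $C=3P$ with $P=I-\frac13\mathbf 1\mathbf 1^T$. The vector $Czv(z)$ equals $3sPe_i$ at $z=e_i$ and $-3tPe_i$ at $z=\mathbf 1-e_i$. For uniform $i$, the vector $Pe_i$ has mean zero and covariance $P/3$. Hence

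$$
\bar\Sigma=\frac{3(s^2+t^2)}{4n}\,P,\qquad \check\Sigma=\frac{3(s-t)^2}{4n}\,P.
$$

When $s=t=1$, we have $G_v=\operatorname{Cov}(Z)\succeq0$, so the theorem applies. However, $\check\Sigma=0$ while $\bar\Sigma$ has rank two. Restricting to the hyperplane $\mathbf 1^\perp$ therefore does not suffice to repair the proof by inversion. Nor does substituting pseudoinverses, since $\bar\Sigma^+\preceq\check\Sigma^+$ is false.

When $s=1$ and $t=-1$, pairing doubles the variance of every coordinate, so some hypothesis on the game is needed. This also corrects a remark in [3, Appendix B.2], separate from the theorem, that the non-negative diagonal of $G_v$ ensures a lower variance for each Shapley value. The relevant diagonal is that of $CG_vC^T$.

## 5 DISCUSSION

We proved the paired sampling theorem from bilinearity of covariance and one orthogonal projection. The main saving is in the inclusion of ellipsoids. There, the projection replaces the order-reversal result for inverses, the comparison of inverse quadratic forms, and the separate treatment that singular covariances would otherwise require. The central limit theorem explains why the ellipsoids have approximately their nominal coverage for large $n$, but it is not needed to compare them.

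Both steps have precedents. The first is a shortened form of the antithetic variates calculation of Hammersley and Morton [5], which also underlies the proof in [3]. For the second, it is classical that ordered covariances give nested ellipsoids. Nordström [9] surveys definitions of these ellipsoids and studies them through an extremal representation of quadratic forms. Adding noise and projecting is a finite-dimensional, probabilistic form of Aronszajn's argument for sums of reproducing kernels [1]. Our contribution is to use these ideas for a short and complete proof of Theorem 1, and no result from these works is assumed.

Among recent analyses of pairing, the closest is by Li, Yu and Low [6]. They compute the mean squared error with and without pairing, which in this setting corresponds to the trace of Eq. 4, and they observe that pairing can increase it. Mayer and Wüthrich [8] order the asymptotic covariances of the original KernelSHAP estimator, comparing $n$ pairs with $n$ single draws. Fumagalli et al. [4] show that pairing splits the regression objective into odd and even parts. These results concern different quantities and do not give the inclusion of ellipsoids at equal cost.

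## A VARIANCE REDUCTION PROOF

### A.1 Theorem 1 Proof

**The covariance identity.** Let

$$
X=Zv(Z),\qquad X'=(\mathbf 1-Z)v(\mathbf 1-Z),\qquad M=\tfrac12(X+X').
$$

Replacing $Z$ with $\mathbf 1-Z$ preserves its distribution, swaps $X$ with $X'$, and fixes $M$. Thus $\operatorname{Cov}(X,M)=\operatorname{Cov}(X',M)$, and both equal their average $\operatorname{Cov}(M)$. It follows that

$$
\operatorname{Cov}(M)=\operatorname{Cov}(X,M)=\tfrac12\big(\operatorname{Cov}(X)-G_v\big).
$$

Up to additive constants, $\bar\beta_{2n}$ averages $2n$ independent copies of $CX$, and $\check\beta_n$ averages $n$ independent copies of $CM$ (Eqs. 1 and 2). Therefore

$$
\bar\Sigma-\check\Sigma=C\Big(\frac{\operatorname{Cov}(X)}{2n}-\frac{\operatorname{Cov}(M)}{n}\Big)C^T=\frac1{2n}\,CG_vC^T.
$$

**The inclusion.** Under either hypothesis, this difference is positive semi-definite. Let $Y=\check\beta_n-\beta^*$ and $T=Y+N$, where $N\sim\mathcal N(0,\bar\Sigma-\check\Sigma)$ is independent of $Y$. Then $\mathbb E[TT^T]=\bar\Sigma$ and $\mathbb E[TY^T]=\check\Sigma$.

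Given $y\in\mathbb R^d$, let $w^TT$ be the least squares fit to $y^TY$, that is, its orthogonal projection in $L^2$ onto the span of $T_1,\dots,T_d$. This projection exists whether or not the $T_i$ are linearly independent. The residual is orthogonal to every $T_i$, and projection does not increase the norm. These two facts read

$$
\bar\Sigma w=\check\Sigma y
\qquad\text{and}\qquad
w^T\bar\Sigma w\le y^T\check\Sigma y. \tag{5}
$$

By Eq. 3, we conclude that $E(\check\Sigma,\check q)\subseteq E(\bar\Sigma,\bar q)$ whenever $\check q\le\bar q$.

This covers a common threshold. It also covers rank-based thresholds, because the first relation in Eq. 5 gives $\operatorname{rank}\check\Sigma\le\operatorname{rank}\bar\Sigma$, and $\chi^2_k(\alpha)$ increases with $k$. ∎

### A.2 The Exact Condition

The following converse is not needed for Theorem 1.

**Proposition 1.** *If $E(\check\Sigma,q)\subseteq E(\bar\Sigma,q)$ for some $q>0$, then $CG_vC^T\succeq0$.*

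*Proof.* By Eq. 4, it suffices to show that $y^T\check\Sigma y\le y^T\bar\Sigma y$ for all $y$. This is immediate if the left side is zero. Otherwise, rescale $y$ so that $y^T\check\Sigma y=q$. The inclusion provides $w$ with $\bar\Sigma w=\check\Sigma y$ and $w^T\bar\Sigma w\le q$. By the Cauchy–Schwarz inequality,

$$
q^2=(y^T\bar\Sigma w)^2\le(y^T\bar\Sigma y)(w^T\bar\Sigma w)\le q\,y^T\bar\Sigma y .
$$

Dividing by $q$ gives the claim. ∎
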